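\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\eop}{\hfill\rule{2mm}{2mm}\medbreak}

\begin{document}

\title{Stabilization Without Sensors Through\\ Time- and State-Dependent Input Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A state-dependent input delay is normally compensated by measuring the state and predicting it. We show that such a delay can replace both the sensor and the predictor: one prerecorded input signal can stabilize an unstable plant. For smooth time-periodic nonlinear plants with a known delay that satisfies a generic nondegeneracy condition, we give a formula for the local decay rates attained by arbitrarily small signals. We prove it optimal for input-affine plants under rank conditions. The formula changes abruptly at the feasibility condition of predictor feedback, which requires a delay rate below one. If the condition holds at the equilibrium, small signals cannot improve the decay rate of the uncontrolled plant. If it fails, they attain every exponential rate for generic plants with one state or at least two inputs, with a local disturbance gain independent of the length of the delay. Two further results concern input-affine plants that remain feasible under signals that are not small. For purely state-dependent delays, we give a necessary and sufficient condition for local sensorless stabilization of an orbit arbitrarily close to the equilibrium. For a constant delay carrying a generic, small and sufficiently fast time- and state-dependent fluctuation, every Lipschitz state feedback can be approximately prerecorded on a given ball. Finally, we compute the threshold frequency for a screw extruder model.
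\end{abstract}

\section{Introduction}

In screw extrusion for 3D printing, the feed travels to a moving interface at a fluctuating speed. Diagne, Bekiaris-Liberis and Krstic \cite{DBK} model the process as a nonlinear system
\begin{equation}\label{plant}
\dot x(t)=f\big(t,x(t),U(\phi(t))\big),\qquad \phi(t)=t-D(t,x(t)),
\end{equation}
and accelerate its response by a Bang-Bang predictor feedback. Their design, like the one in \cite{BK1} that it extends, measures the state and requires the \emph{feasibility condition}
\begin{equation}\label{feas}
\dot D=D_t+D_xf\le c<1 .
\end{equation}
For the extruder, \eqref{feas} limits the amplitude and frequency of the speed fluctuations. This raises the question of what the condition means for the plant itself, apart from any one controller.

Existing predictor designs treat variations of the delay as something to cancel or to tolerate. Small time- and state-dependent perturbations of small rate are handled in \cite{BK2}. Small perturbations of unrestricted rate are handled, for linear plants, in \cite{KK}. The recent design \cite{LSD} secures feasibility through a positive transport speed. Modulating a delay can also enlarge the stability domain of delayed feedback \cite{GU}. All these schemes use a measurement.

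The present paper starts from a different reading of \eqref{plant}. Even when $U$ is fixed in advance, the current state selects the value of $U$ that is applied. The delay therefore closes a loop, and this loop has no lag. We determine what it can do, with the following results.

\begin{enumerate}
\item Small signals act on the linearized plant as an impulsive output feedback, applied at the instants when the delay rate equals one. For generic periodic delays, this yields a formula for the attainable local decay rates, which is exact for input-affine plants under rank conditions (Theorem~\ref{main}).
\item Feasibility is a threshold (Theorem~\ref{threshold}). If it holds, no vanishing signal steers an open set of states of an exponentially unstable plant to the origin. If it fails, one vanishing signal does so, at any prescribed rate, for generic plants with one state or at least two inputs.
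\item For input-affine plants, signals that are not small can stabilize while \eqref{feas} holds. Theorem~\ref{ripple} gives an exact local criterion for delays $D(x)$. Theorem~\ref{fast} gives semiglobal practical stabilization of every plant with a smooth globally stabilizing feedback, when a constant delay carries a generic, small and fast fluctuation.
\end{enumerate}

For example, consider $\dot x=x+U(t-D_0-\beta\sin t-\gamma x)$ with $\gamma\neq0$ and $D_0>\beta>0$. For $\beta<1$, no vanishing signal attracts an interval of initial states to zero. For $\beta>1$ outside a discrete set, there is such a signal for every exponential rate, however large $D_0$ and however small $|\gamma|$.

The closest ideas come from outside the delay literature. Stabilization by open-loop oscillation is the subject of vibrational control \cite{Meerkov}, and Section~\ref{inside} uses its averaging viewpoint. Inputs with a state-dependent phase occur in bounded extremum seeking \cite{SK}, where the phase is computed from a measurement. The auxiliary linear problems that we meet are constrained forms of Brockett's stabilization problem \cite{Brockett}. In particular, Lemma~\ref{null} is a sign-constrained, multi-input relative of the nullification theorem of Artstein and Weiss \cite{AW}. The square-root scaling in Section~\ref{small} is the one familiar from stationary phase and from grazing impacts \cite{Nordmark}. We know of no earlier result on sensorless stabilization through a state-dependent input delay.

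Section~\ref{setting} formulates the problem. Section~\ref{small} treats small signals, and Section~\ref{inside} larger signals that respect \eqref{feas}. Section~\ref{extruder} returns to the extruder. Four lemmas are proved in the Appendix.

\section{Delay Systems Driven by a Prerecorded Input}\label{setting}

\subsection{The plant and the folds of the delay}

Let $x\in\R^n$. A \emph{signal} is a $C^1$ function $U:\R\to\R^m$, the same for all initial states. For a given signal, \eqref{plant} is an ordinary differential equation with a $C^1$ right-hand side, whether or not $\phi$ is monotone.

\begin{assum}\label{A1}
The functions $f$ and $D$ are smooth near $(x,u)=(0,0)$ and $T$-periodic in $t$, with $f(t,0,0)=0$ and $D(t,0)>0$.
\end{assum}

Write
\[
A(t)=f_x(t,0,0),\quad B(t)=f_u(t,0,0),\quad C(t)=D_x(t,0),\quad \bar\phi(t)=t-D(t,0),
\]
and let $\Psi(t,s)$ be the transition matrix of $A$. The decay rate of the uncontrolled plant is $\lambda_0=-T^{-1}\ln\rho(\Psi(T,0))$, where $\rho$ is the spectral radius. Exponential instability means $\lambda_0<0$.

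A \emph{fold} is a zero of $\bar\phi'$. Since $\bar\phi'$ has mean one, there are no folds if and only if \eqref{feas} holds at the equilibrium.

\begin{assum}\label{A2}
At each fold $\bar\phi''\ne0$, and $\bar\phi$ takes different values at different folds.
\end{assum}

Assumption~\ref{A2} holds for an open dense set of functions $D(\cdot,0)$, and it is vacuous in the feasible case. Fix a time $s_0\ge0$ that is not a fold. Let $t_1<\dots<t_p$ be the folds in $(s_0,s_0+T)$, where $p\geq 0$. If $p>0$, put $t_{j+p}=t_j+T$ for $j\in\mathbb Z$, and
\[
\phi_j=\bar\phi(t_j),\quad a_j=\tfrac12\bar\phi''(t_j),\quad B_j=B(t_j),\quad C_j=C(t_j).
\]

\subsection{Attainable rates and the associated impulsive system}

\begin{defn}\label{def}
A rate $\lambda>0$ is \emph{attainable} if there is $M$ with the following property. For every $\varepsilon>0$ there are a signal with $|U|\le\varepsilon$, a solution $x_*$ with $|x_*(t)|\le\varepsilon$ for $t\geq0$, and $b>0$, such that
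\begin{equation}\label{decay}
|x(t)-x_*(t)|\le Me^{-\lambda(t-s)}|x(s)-x_*(s)|,\qquad t\ge s\ge0,
\end{equation}
for all solutions with $|x(s)-x_*(s)|\le b$.
\end{defn}

No bound is placed on $U'$. We compare \eqref{plant} with the delay-free impulsive system
\begin{equation}\label{imp}
\dot\xi=A(t)\xi,\qquad \xi(t_j^+)=(I+B_jK_jC_j)\,\xi(t_j^-),\qquad 1+C_jB_jK_j\ge0,
\end{equation}
whose gains $K_j\in\R^m$ are otherwise free. Let $m_N$ be the infimum, over these gains, of the norm of its transition matrix on $[s_0,s_0+NT]$. Since $m_{N+N'}\le m_Nm_{N'}$, the limit
\begin{equation}\label{lstar}
\lambda_*=-\lim_{N\to\infty}\frac{\ln m_N}{NT}\in[\lambda_0,\infty]
\end{equation}
exists. If there are no folds, then $\lambda_*=\lambda_0$.

\section{Sensorless Stabilization with Small Signals}\label{small}

\subsection{Signal design}

We place at each value $\phi_j$ a pulse of width $r_j$ and height $\sqrt{r_j}$:
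\begin{equation}\label{signal}
U(\theta)=\sum_j\sqrt{r_j}\;W_j\Big(\frac{\theta-\phi_j}{r_j}\Big),\qquad W_j\in C_c^\infty(\R;\R^m).
\end{equation}
When $\phi$ crosses this pulse at nonzero speed, the state moves by $O(r_j^{3/2})$. At the fold, $\phi$ stays in the pulse for a time of order $\sqrt{r_j}$. The state then moves by an amount of order $r_j$, which depends on where $\phi$ turns, and hence on the state.

In the variables $t=t_j+\sqrt{r_j}\,\tau$ and $x=r_j\xi$, the limiting equation is
\begin{equation}\label{inner}
\frac{d\xi}{d\tau}=B_jW_j(a_j\tau^2-C_j\xi).
\end{equation}
Its solutions grow at most linearly, so they are constant for large $|\tau|$. They define a smooth map $S_j:\xi(-\infty)\mapsto\xi(+\infty)$. For any gain with $1+C_jB_jK_j>0$, Lemma~\ref{pulse} supplies a profile $W_j$ such that
\begin{equation}\label{jet}
S_j(0)=0,\qquad S_j'(0)=I+B_jK_jC_j .
\end{equation}

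\subsection{Stability analysis}

\begin{thm}\label{main}
Let Assumptions~\ref{A1} and \ref{A2} hold.
\begin{enumerate}
\item[(i)] Every $\lambda$ with $0<\lambda<\lambda_*$ is attainable, with $U$ and $x_*$ periodic. Moreover, $M$ and $b$ can be chosen so that, for measurable $d,\Delta$ with $|d|+|\Delta|\le b$, the solutions of
\[
\dot x=f\big(t,x,U(t-D(t,x)-\Delta(t))\big)+d(t)
\]
with $|x(s)-x_*(s)|\le b$ satisfy, for $t\geq s$,
\begin{equation}\label{iss}
|x(t)-x_*(t)|\le Me^{-\lambda(t-s)}|x(s)-x_*(s)|+M\sup(|d|+|\Delta|).
\end{equation}
Neither $M$ nor $b$ changes when a constant is added to $D$.
\item[(ii)] For $0<\lambda<\lambda_*$ and $\varepsilon>0$, there is a signal that vanishes for $\theta\le0$ and satisfies $|U(\theta)|\le\varepsilon e^{-\lambda\theta/2}$, under which $|x(t)|\le\varepsilon e^{-\lambda t}$ for all $t\ge0$ and all $x(0)$ in some ball around the origin.
\item[(iii)] Suppose that there are no folds, or that $f$ is affine in $u$ and $\operatorname{rank}B_j=m$, $C_j\ne0$ at every fold. Then no rate larger than $\lambda_*$ is attainable.
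\end{enumerate}
\end{thm}

\textbf{Proof:} \emph{Construction.} Let $0<\lambda<\lambda_*$. By \eqref{lstar} and continuity, there are $N$ and gains with $1+C_jB_jK_j>0$ whose transition matrix $G$ on $[s_0,s_0+NT]$ satisfies $\|G\|<\gamma/4$, where $\gamma=e^{-\lambda NT}$. Choose profiles satisfying \eqref{jet}, and repeat them with period $Np$ in $j$. In \eqref{signal} take
\[
r_j=r\alpha_j,\qquad \alpha_j=e^{-\mu(t_j-s_0)} .
\]
For (i), let $\mu=0$ and sum over $j\in\mathbb Z$. For (ii), let $\mu=\lambda$ and sum over $j\ge1$. If $p=0$, the sum is empty. By Assumption~\ref{A2} and periodicity, the pulses have disjoint supports for small $r$. Below, $\Gamma$ denotes constants independent of $r$.

On the block $[s_0+kNT,s_0+(k+1)NT]$, $k\ge0$, measure $x$ in the unit $re^{-\mu kNT}$. Let $P_k$ be the solution map of the block in this unit. After a time shift by $kNT$, Lemma~\ref{limit} applies with this unit as its small parameter and with the profiles $\sqrt{\alpha_j}W_j(\cdot/\alpha_j)$. Only finitely many sets of pulses arise as $k$ varies, and each contains the pulses $1,\dots,Np$ whose folds lie in the block. Rescaling a profile conjugates $S_j$ by a dilation, which preserves \eqref{jet}.

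Consequently, as $r\to0$, the maps $P_k$ converge in $C^1$ on bounded sets, uniformly in $k$, to one map $P$ with $P(0)=0$ and $P'(0)=G$. There is thus $\beta>0$ such that, for small $r$ and all $k$,
\begin{equation}\label{contr}
\|P_k'(\xi)\|\le\gamma/2\quad\text{for }|\xi|\le\beta,\qquad |P_k(0)|\le\gamma\beta/4 .
\end{equation}

\emph{Part (i).} Here all $P_k$ coincide. By \eqref{contr} they have a fixed point in $|\xi|\le\beta/2$. It gives a periodic solution with $|x_*|\le\Gamma r$, while $|U|\le\Gamma\sqrt r$.

Put $\bar d=\sup(|d|+|\Delta|)$. Let $\hat x$ be an unperturbed solution that begins a block in $|x|\le\beta r$. Within that block, Lemma~\ref{limit} and Gronwall's inequality give
\begin{equation}\label{gron}
|x(t)-\hat x(t)|\le\Gamma\big(|x(s)-\hat x(s)|+\bar d\big),\qquad t\ge s,
\end{equation}
provided the right side is at most $r$. The distances $e_k$ between $x$ and $x_*$ at the beginnings of the blocks therefore satisfy $e_{k+1}\le\gamma e_k/2+\Gamma\bar d$ as long as $e_k\le\beta r/2$. If $b$ is a small multiple of $r$, these provisos hold by induction. Summing the recursion, and using \eqref{gron} on the first and last partial blocks, gives \eqref{iss} with $M$ independent of $r$. A constant added to $D$ is absorbed by translating $U$.

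\emph{Part (ii).} First increase $s_0$ by a multiple of $T$, so that $\phi_j>1$ for $j\ge1$. For small $r$, the signal then vanishes on $(-\infty,0]$, and $|U(\theta)|\le\Gamma\sqrt r\,e^{-\lambda\theta/2}$. By \eqref{contr}, $P_k$ maps the ball of radius $\beta$ into the ball of radius $\gamma\beta$. The unit shrinks by the same factor $\gamma$ from one block to the next. Hence $|x(s_0)|\le\beta r$ implies $|x(t)|\le\Gamma re^{-\lambda t}$ for $t\ge s_0$.

No pulse has its fold in $[0,s_0]$, so on that interval the limit in Lemma~\ref{limit} is the linear flow $\Psi$. Thus $|x(s_0)|\le\beta r$, and $|x|\le\Gamma r$ on $[0,s_0]$, whenever $|x(0)|$ is at most a small multiple of $r$. Taking $r$ small proves (ii).

\emph{Part (iii).} Let $\lambda$ be attainable. The variational equation along $x_*$ is
\begin{equation}\label{var}
\dot{\tilde x}=\big(f_x-f_uU'(\phi)D_x\big)\tilde x .
\end{equation}
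By \eqref{decay}, its transition matrix satisfies $\|\Psi_\varepsilon(t,s)\|\le Me^{-\lambda(t-s)}$. Fix $N$, and remove from $[s_0,s_0+NT]$ the windows $|t-t_j|<h$. On each remaining interval, $\Psi_\varepsilon\to\Psi$ as $\varepsilon\to0$, by Lemma~\ref{cancel}.

In a window, let $\Pi(t)$ and $\Theta(t)$ be the orthogonal projections onto $(\ran f_u)^\perp$ and $\ker D_x$ along $x_*$. The matrices $f_u$ and $D_x$ do not depend on $u$ and have constant rank there. Therefore $\dot\Pi$ and $\dot\Theta$ are bounded, uniformly for small $h$ and $\varepsilon$. The term containing $U'$ drops out of both identities
\[
\partial_t\big[\Pi(t)\Psi_\varepsilon(t,s)\big]=(\dot\Pi+\Pi f_x)\Psi_\varepsilon,\qquad
\partial_s\big[\Psi_\varepsilon(t,s)\Theta(s)\big]=\Psi_\varepsilon(\dot\Theta-f_x\Theta).
\]
Hence $Y=\Psi_\varepsilon(t_j+h,t_j-h)$ satisfies
\[
\|Y\|\le M,\quad \det Y>0,\quad \Pi(t_j)(Y-I)=O(h),\quad (Y-I)\Theta(t_j)=O(h).
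\]
Let $\varepsilon\to0$ and then $h\to0$ along subsequences. In the limit, $Y-I$ takes values in $\ran B_j$ and vanishes on $\ker C_j$. So $Y=I+B_jK_jC_j$, and $1+C_jB_jK_j=\det Y\ge0$. It follows that $m_N\le Me^{-\lambda NT}$ for every $N$, that is, $\lambda\le\lambda_*$.\eop

\subsection{The feasibility condition as a threshold}

Let $\Phi$ be an invertible $n\times n$ matrix, $\mathcal B\subset\R^n$ a subspace, and $C$ a row vector. Put $E=\mathcal B\cap\ker C$. We call $(\Phi,\mathcal B,C)$ \emph{regular} if $C\mathcal B\ne\{0\}$ and either $n=1$ or the following three conditions hold:
\begin{itemize}
\item $(C,\Phi)$ is observable;
\item $E+\Phi E+\dots+\Phi^{n-1}E=\R^n$;
\item no quotient of two distinct eigenvalues of $\Phi$ is a root of unity.
\end{itemize}
If $n=1$ or $m\ge2$, then $(\Phi,\ran B,C)$ is regular for almost every $(\Phi,B,C)$.

\begin{thm}\label{threshold}
Let Assumptions~\ref{A1} and \ref{A2} hold.
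\begin{enumerate}
\item[(i)] Suppose that \eqref{feas} holds at the equilibrium, and let $\lambda>\lambda_0$. For every signal with $U(\theta)\to0$ as $\theta\to\infty$, the initial states for which $x(t)\to0$ and $x(t)=O(e^{-\lambda t})$ form a set of measure zero. Furthermore, there are $\eta,c_1>0$ and a vector $v\ne0$, unchanged when a constant is added to $D$, such that
\begin{equation}\label{sep}
|x(kT)-\hat x(kT)|\ge c_1e^{-\lambda kT}|x(0)-\hat x(0)|
\end{equation}
whenever $x,\hat x$ are driven by the same signal with $|U|\le\eta$, stay in $|x|\le\eta$ on $[0,kT]$, and differ initially by a multiple of $v$.
\item[(ii)] Suppose that \eqref{feas} fails at the equilibrium, and that $(\Psi(t_j+T,t_j),\ran B_j,C_j)$ is regular at one fold. Then $\lambda_*=\infty$, so Theorem~\ref{main}(i) and (ii) hold for every $\lambda>0$.
\end{enumerate}
\end{thm}

\textbf{Proof:} (i) Put $\Phi=\Psi(T,0)$ and $\mu=e^{-\lambda T}<\rho(\Phi)$. Split $\R^n=E_+\oplus E_-$ according to the eigenvalues of modulus larger than $\mu$ and at most $\mu$. Choose $\mu<\mu_1<\mu_2$ and norms in which $\Phi$ multiplies lengths by at least $\mu_2$ on $E_+$ and by at most $\mu_1$ on $E_-$. Use the maximum of the two norms on $\R^n$. Every matrix within $(\mu_2-\mu_1)/2$ of $\Phi$ preserves the cone $\{|\xi_-|\le|\xi_+|\}$, and multiplies $|\xi_+|$ on this cone by at least $\mu_3=(\mu_1+\mu_2)/2>\mu$.

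A solution that starts in $|x|\le\eta$, with $|U|\le\eta$, remains $O(\eta)$ for one period. By Lemma~\ref{cancel}, the derivative of each period map on this ball is $\Phi+O(\eta)$. For small $\eta$, the difference of two solutions in the ball therefore stays in the cone if it starts there, and is multiplied by at least $\mu_3$ per period. This proves \eqref{sep} for any nonzero $v\in E_+$. Only $f$ and derivatives of $D$ enter the constants.

Now let $U\to0$, and let $k$ be so large that $|U|\le\eta$ at all arguments used near the origin after time $kT$. Let $Z_k$ be the Borel set of states at time $kT$ whose solutions remain in $|x|\le\eta$ and are $O(e^{-\lambda t})$. Since $\mu_3>\mu$, the set $Z_k$ meets each line parallel to $v$ at most once. It is therefore null, by Fubini's theorem. Its preimage under the flow from $0$ to $kT$ is also null. The union of these preimages contains the set in question.

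(ii) Use zero gains except at the folds $t_j+kT$. Lemma~\ref{null} then gives $m_N=0$ for some $N$.\eop

\begin{remark}
Until the delay has elapsed, a plant receives only its stored input history. During that time \eqref{sep} applies to \emph{every} causal controller, sensors included, whose $C^1$ history is bounded by $\eta$. If $\lambda_0<0$, small perturbations are thus amplified exponentially in the length of the delay. Estimate \eqref{iss} shows that this limitation disappears in case (ii), once the periodic signal has reached the plant. The price is locality and calibration. In our construction a signal of amplitude $\sqrt r$ tolerates state and timing errors of order $r$.
\end{remark}

\begin{remark}
Regularity cannot simply be omitted. If $C_jB_j=0$ at all folds, the jumps in \eqref{imp} preserve volume, and $\lambda_*\le-\frac1{nT}\int_0^T\operatorname{tr}A\,dt$. A single input may also be insufficient. For $\dot x_1=x_2+u$, $\dot x_2=x_1+x_2$ and $D=D(t,x_1)$, system \eqref{imp} preserves the positive quadrant. On this quadrant $\dot\xi_2\ge\xi_2$, so $\lambda_*\le-1$.
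\end{remark}

\section{Sensorless Stabilization Within the Feasibility Region}\label{inside}

Theorem~\ref{threshold}(i) concerns small signals. We now allow larger ones and require \eqref{feas}, so that inputs reach the plant once and in order. In this section $f=f_0(x)+g(x)u$ is smooth, $f_0(0)=0$, $A=f_0'(0)$ and $B=g(0)$.

\subsection{Bang-Bang signals and a purely state-dependent delay}

Let $D=D(x)$ be smooth, with $D(0)>0$ and $C=D_x(0)$. Define the $m\times n$ matrices
\[
H=\partial_x(D_xg)^{\top}(0),\qquad Q=H+(CB)^{\top}CA .
\]

\begin{thm}\label{ripple}
Let $\operatorname{rank}B=m$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There are $M,\lambda,b>0$ and $c<1$ with the following property. For every $\varepsilon>0$, some signal with $|U|\le M$ has a solution with $|x_*|\le\varepsilon$ on $[0,\infty)$, and all solutions with $|x(s)-x_*(s)|\le b$ satisfy \eqref{feas} and \eqref{decay} for $t\ge s\geq0$.
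\item[(b)] For some periodic, piecewise constant, symmetric positive semidefinite $\Sigma(t)$, the system
\begin{equation}\label{psd}
\dot\xi=\big(A+B\Sigma(t)Q\big)\xi
\end{equation}
is exponentially stable.
\end{enumerate}
If (b) holds, the signal in (a) can be a smoothed periodic step function, and $\lambda$ can be any positive number below the decay rate of \eqref{psd}.
\end{thm}

\textbf{Proof:} \emph{(a) implies (b).} Along $x_*$, Lemma~\ref{cancel} gives $\tilde x=(I-fD_x)\tilde z$, where
\[
\dot{\tilde z}=\Big[f_x+\frac{f\,\partial_x(D_xf)}{1-D_xf}\Big]\tilde z .
\]
The change of variables and its inverse are bounded independently of $\varepsilon$. So there is $T_1$, independent of $\varepsilon$, such that the transition matrix for $\tilde z$ on $[0,T_1]$ has norm at most $1/2$.

Put $u=U(\phi)$ and $\Sigma_\varepsilon=uu^{\top}/(1-CBu)$. By \eqref{feas}, the matrices $\Sigma_\varepsilon$ are uniformly bounded and positive semidefinite for small $\varepsilon$. Since $u/(1-CBu)=u+\Sigma_\varepsilon(CB)^{\top}$, the bracket above equals
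\[
A+B\Sigma_\varepsilon Q+\sum_iu_ig_i'(0)+BuCA+O(\varepsilon),
\]
where the $g_i$ are the columns of $g$. From $\dot x_*=Bu+O(\varepsilon)$ and $|x_*|\le\varepsilon$, we get $u\to0$ weak-$*$ in $L^\infty(0,T_1)$. Along a subsequence, $\Sigma_\varepsilon$ has a positive semidefinite weak-$*$ limit $\Sigma$.

Weak-$*$ convergence of bounded coefficients implies convergence of transition matrices, by the Arzel\`a--Ascoli theorem and the integral equation. Hence the transition matrix of \eqref{psd} on $[0,T_1]$ has norm at most $1/2$. Replace $\Sigma$ by its averages on a fine partition, and extend it periodically.

\emph{(b) implies (a).} We use $\theta=\phi(t)$ as time, as in the predictor of \cite{BK1}. The state $z(\theta)=x(t)$ obeys
\[
\frac{dz}{d\theta}=F(z,U(\theta)),\qquad F=\frac{f}{1-D_xf}.
\]
For $v\in\R^m$ with $CBv>-1$, put $u=v/(1+CBv)$. Then $CBu<1$, and
\begin{equation}\label{Fjet}
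F(0,u)=Bv,\qquad F_z(0,u)=(1+CBv)A+\sum_iv_ig_i'(0)+BvCA+Bvv^{\top}Q .
\end{equation}

Every positive semidefinite matrix is the covariance of a finitely supported distribution on $\{CBv>-1\}$ with mean zero. Indeed, for $ee^{\top}$ with $CBe\ge0$, give the points $-\alpha e$ and $e/\alpha$ the weights $1/(1+\alpha^2)$ and $\alpha^2/(1+\alpha^2)$, with $\alpha>0$ small. Mixtures give the general case. Choose such a distribution for each value of $\Sigma$. By \eqref{Fjet}, the mean of $F$ vanishes at $z=0$ and has the linearization \eqref{psd}.

Divide each interval on which $\Sigma$ is constant into $k$ equal cells. In each cell, let $U$ take the corresponding values $u$ for the prescribed fractions of the cell. Smooth the jumps by convex interpolation, on a set whose relative measure tends to zero with $1/k$. Choose a multiple $T_1$ of the period over which the transition matrix of \eqref{psd} has norm below $e^{-\lambda T_1}/4$.

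As $k\to\infty$, averaging applied to the equation and its variational equation shows that the solution maps on $[0,T_1]$ converge in $C^1$, near zero, to those of the mean field. For large $k$, the period map is therefore a contraction of a fixed ball, with factor $e^{-\lambda T_1}$. Its periodic orbit $z_*$ tends uniformly to zero. Since $F$ has a Lipschitz constant independent of $k$, we obtain \eqref{decay} in the time $\theta$, with uniform constants.

On a small ball, $1-D_xf$ lies between two positive constants for all the input values used. This gives \eqref{feas}, and shows that $t=\theta+D(z(\theta))$ is increasing. The times at which two solutions reach the same $\theta$ differ by $O(|z-z_*|)$. Their values of $\theta$ at the same time differ by $O(|x-x_*|)$. All velocities are bounded, so the two distances are comparable, uniformly in $k$. As $t-\theta$ is bounded, \eqref{decay} follows in the time $t$.\eop

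\begin{cor}\label{three}
Let $g\equiv B$ have rank $m$, and let $D=D_0+Cx$ near the origin. Suppose that $CB$ and $CAB$ are linearly independent, that $(CA,A)$ is observable, and that $A$ is controllable from the subspace $\ran B\cap\ker C\cap\ker CA$. Then Theorem~\ref{ripple}(a) holds for every $\lambda>0$. These hypotheses hold for almost every $(A,B,C)$ when $3\le m\le n$.
\end{cor}

\textbf{Proof:} Choose $e$ with $CBe=1$. If $CBK=0$ and $v=\alpha e+K/\alpha$, then $Bvv^{\top}Q\to BKCA$ as $\alpha\to0$. It therefore suffices to obtain every decay rate for $A+BK(t)CA$, with $K$ periodic, piecewise constant and $CBK=0$.

The triple $(e^{Ah},\ran B\cap\ker C,CA)$ is regular for all but countably many $h>0$. By Lemma~\ref{null} and continuity, products of a fixed number of matrices $e^{Ah}(I+BKCA)$, with $CBK=0$ and $1+CABK>0$, have arbitrarily small norm. Each $I+BKCA$ equals $\exp(B\tilde KCA)$ for a multiple $\tilde K$ of $K$. It is thus the limit, as $\alpha\to0$, of the flow of $A+\alpha^{-1}B\tilde KCA$ over the time $\alpha$.\eop

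One input can suffice. The plant
\[
\dot x=\begin{pmatrix}-1&-3\\1&2\end{pmatrix}x+\begin{pmatrix}1\\0\end{pmatrix}U(t-D_0-x_1)
\]
has an unstable focus. With $\Sigma=2$, the matrix in \eqref{psd} has trace $-1$ and determinant $3$. The values $v=-1/2$ and $v=4$, with weights $8/9$ and $1/9$, have mean zero and variance two. So a fast smoothed square wave, equal to $-1$ on $8/9$ of its period and to $4/5$ on the rest, creates an exponentially stable orbit close to the origin for every $D_0>0$.

\subsection{Prerecording a feedback law under fast fluctuations}

Let $\mathcal K\subset\R^n$ be a closed ball, and let
\begin{equation}\label{fastD}
D(t,x)=D_0+\omega^{-1}\delta(\omega t,x).
\end{equation}
Here $\delta$ belongs to the set $\mathcal D$ of smooth functions on $(\R/2\pi\mathbb Z)\times\mathcal K$ with $\delta_\tau<1$, which carries the $C^\infty$ topology. For a smooth $2\pi$-periodic function $W$, put
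\[
\kappa_W(x)=\frac1{2\pi}\int_0^{2\pi}W\big(\tau-\delta(\tau,x)\big)\,d\tau .
\]
We call $\delta$ \emph{rich} if the scalar functions $\kappa_W$ are dense in $C(\mathcal K)$.

\begin{thm}\label{fast}
\begin{enumerate}
\item[(i)] The rich functions form a dense $G_\delta$ subset of $\mathcal D$.
\item[(ii)] Let $\delta$ be rich, let $\kappa:\mathcal K\to\R^m$ be Lipschitz, and let $T_1,\bar d,\varepsilon>0$. There are $W$ and $\omega_0$, independent of $D_0$, such that the following holds for $\omega\ge\omega_0$ and $U(\theta)=W(\omega(\theta+D_0))$. Let $d$ be measurable with $|d|\le\bar d$, and let
\[
\dot z=f_0(z)+g(z)\kappa(z)+d,\qquad \dot x=f_0(x)+g(x)U(\phi)+d,\qquad x(s)=z(s).
\]
If $z$ stays in $\mathcal K$, at distance more than $\varepsilon$ from its boundary, on $[s,s+T_1]$, then $|x-z|\le\varepsilon$ and $\dot D\le c<1$ on that interval.
\item[(iii)] Suppose that a locally Lipschitz $\kappa$ globally asymptotically stabilizes the origin of the delay-free plant. Let the interior of $\mathcal K$ contain the closure of all closed-loop trajectories from $|z|\le R$, and let $\delta$ be rich. For every $\varepsilon>0$ there are $W$, $\omega_0$ and $T_1$ such that, for $\omega\ge\omega_0$, $d=0$ and the signal in (ii), $|x(0)|\le R$ implies $|x(t)|\le\varepsilon$ for all $t\ge T_1$.
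\end{enumerate}
\end{thm}

\textbf{Proof:} (i) Let $\sigma(\cdot,x)$ be the inverse of $\tau\mapsto\tau-\delta(\tau,x)$. The map $\delta\mapsto\sigma$ is a homeomorphism onto the set of smooth functions with $\sigma_s>0$ and $\sigma(s,x)-s$ periodic. A change of variable gives
\[
\kappa_W(x)=\frac1{2\pi}\int_0^{2\pi}W(s)\,\sigma_s(s,x)\,ds .
\]
Fix a monomial $q(x)$. Approximate $\sigma-s$ by a Fourier sum in $s$ of degree less than $k$, and add $\alpha q(x)\sin ks$ with $\alpha\ne0$ small. For the resulting delay, $W=2\cos(ks)/(\alpha k)$ gives $\kappa_W=q$. Hence the set of $\delta$ for which $\sup|\kappa_W-q|<1/i$ for some $W$ is dense. It is also open. The intersection over $q$ and $i\in\mathbb N$ is the set of rich functions, and Baire's theorem applies.

(ii) Choose $W$, componentwise, with $\sup|\kappa_W-\kappa|\le\eta$. The plant receives the input $W(\omega t-\delta(\omega t,x))$. The function
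\[
V(\tau,x)=\int_0^\tau\big[W(\tau'-\delta(\tau',x))-\kappa_W(x)\big]d\tau'
\]
is smooth and periodic in $\tau$. While $x\in\mathcal K$, the variable $y=x-\omega^{-1}g(x)V(\omega t,x)$ satisfies
\[
y-x=O(1/\omega),\qquad \dot y=f_0(x)+g(x)\kappa(x)+d+O(\eta)+O(1/\omega).
\]
Only the constants in $O(1/\omega)$ depend on $W$. Apply Gronwall's inequality with the Lipschitz constant of $f_0+g\kappa$. Choosing first $\eta$ and then $\omega_0$ gives $|x-z|\le\varepsilon$, which also keeps $x$ in $\mathcal K$. Finally, $\dot D=\delta_\tau+O(1/\omega)$.

(iii) This is the usual passage from averaging to practical stability \cite{TPA}. Choose $\varepsilon'\le\min(R,\varepsilon/2)$ so that closed-loop trajectories from $|z|\le\varepsilon'$ stay in $|z|\le\varepsilon/2$. Choose $T_1$ so that those from $|z|\le R$ satisfy $|z(T_1)|\le\varepsilon'/2$. Apply (ii) on consecutive intervals of length $T_1$, with a tolerance below both $\varepsilon'/2$ and the distance of these trajectories from $\partial\mathcal K$. By induction, $|x(kT_1)|\le\varepsilon'$ for $k\ge1$, and $|x|\le\varepsilon$ between these times.\eop

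For an explicit example, let $n=1$ and $\delta=\beta\sin\tau+h(x)$, with $0<\beta<1$ and $e^{ih}$ injective on $\mathcal K$. The choice $W=e^{iks}$ gives $\kappa_W=J_k(k\beta)e^{-ikh(x)}$. For $k\geq1$ the first positive zero of the Bessel function $J_k$ exceeds $k$ \cite{Watson}, so $\delta$ is rich by the Stone--Weierstrass theorem. In general, Theorem~\ref{fast} gives no bound on the amplitude of $W$ or on $\omega_0$.

\section{Application to the Screw Extruder}\label{extruder}

The model of \cite{DBK} for the length $x\in[0,L)$ of the fully filled zone is
\begin{equation}\label{ext}
\dot x=c(t)\,\frac{U(\phi)-v(x)}{1-U(\phi)},\qquad D=\frac{L-x}{c(t)},\qquad c(t)=\theta_1(1+\epsilon\cos\omega t),\qquad v(x)=\frac{\theta_2x}{1+\theta_2x},
\end{equation}
with $U\in[0,1)$, $\theta_1,\theta_2,\omega>0$ and $0<\epsilon<1$. For a setpoint $x^*\in(0,L)$, put $v^*=v(x^*)$ and
\[
\lambda_0=\frac{\theta_1\theta_2}{1+\theta_2x^*},\qquad
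\omega_c=\frac{\theta_1(1+\epsilon q)^2}{\epsilon(L-x^*)\sqrt{1-q^2}},\qquad q=\frac{1-\sqrt{1+8\epsilon^2}}{2\epsilon}.
\]

\begin{thm}\label{extthm}
\begin{enumerate}
\item[(i)] Let $\omega<\omega_c$ and $\lambda>\lambda_0$. Under any signal tending to $v^*$, the initial positions for which $x(t)-x^*=O(e^{-\lambda t})$ form a set of measure zero.
\item[(ii)] Let $\omega>\omega_c$ lie outside a certain discrete set. For all $\lambda,\eta>0$ there are $M$ and a smooth feed $U$ on $[0,\infty)$, with $|U-v^*|\le\eta$ and $U\to v^*$, such that $|x(t)-x^*|\le Me^{-\lambda t}$ for $t\geq0$. This holds for every $x(0)\in[0,L)$ and every continuous past feed in $[0,1)$ that joins $U$ continuously.
\end{enumerate}
\end{thm}

\textbf{Proof:} At the equilibrium $(x^*,v^*)$ we have
\[
A(t)=-\frac{\theta_2c(t)}{1+\theta_2x^*},\qquad C(t)B(t)=-\frac1{1-v^*},\qquad D_t=\omega\chi(\omega t),\qquad \chi(s)=\frac{\epsilon(L-x^*)\sin s}{\theta_1(1+\epsilon\cos s)^2}.
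\]
So $\lambda_0$ is the uncontrolled decay rate. The function $\chi$ has exactly two critical points per period, both at $\cos s=q$, and its maximum is $1/\omega_c$. For $\omega<\omega_c$ there are no folds, and Theorem~\ref{threshold}(i) gives (i).

For $\omega>\omega_c$ there are two nondegenerate folds per period. Between them, $\omega\bar\phi$ drops by $\int_0^{2\pi}\max(\omega\chi(s)-1,0)\,ds$. This quantity increases strictly to infinity with $\omega$. Assumption~\ref{A2} holds unless it is a multiple of $2\pi$, which defines the discrete set. Since $n=1$ and $CB\neq0$, Theorem~\ref{threshold}(ii) applies. Let $v^*+U_1$ be the feed from Theorem~\ref{main}(ii), taken so close to $v^*$ that $|U_1|\le\eta$ and its values lie in $(0,v(L))$.

Use $U(\theta)=v^*+U_1(\theta-kT)$, where $T=2\pi/\omega$. The interval $[0,L)$ is invariant, because $\dot x>0$ for $x$ slightly below zero, while $D=0$ and $\dot x<0$ at $x=L$. After the time $L/(\theta_1(1-\epsilon))$, the past feed no longer acts. From then until $kT$,
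\[
\dot x=-\frac{\theta_2c(t)}{1+\theta_2x}\,(x-x^*).
\]
For large $k$, every solution therefore lies in the ball of Theorem~\ref{main}(ii) at time $kT$. The estimate follows.\eop

\begin{remark}
In physical terms, $\omega_c$ grows with the transport speed $\theta_1$ and falls with the length $L-x^*$ of the partially filled zone. Above $\omega_c$ the predictor of \cite{DBK} is infeasible even at the setpoint, yet every asymptotic rate is available without measuring the interface. The constant $M$ may be large. Part (ii) is a statement about the model \eqref{ext}, in which a feed value can act more than once when $\dot D>1$. A mass-conserving conveyor does not behave in this way. The results of Section~\ref{inside} do not rely on such repetition.
\end{remark}

\section{Conclusions}

A state-dependent input delay turns a prerecorded signal into an instantaneous feedback. For small signals this feedback acts only where the delay rate equals one. For generic plants with one state or at least two inputs, the feasibility condition of predictor design therefore separates the case in which the decay rate cannot be improved from the case in which every rate is attainable. For input-affine plants, larger signals can stabilize inside the feasibility region as well.

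Theorems~\ref{main}--\ref{ripple} are local, and Theorem~\ref{fast} is asymptotic in the frequency. All the designs need a model of the delay. The proofs give no explicit bounds on the regions of attraction, and finding such bounds is a natural next step.

\section*{Appendix}

\begin{lem}[\textbf{Cancellation of the Signal's Derivative}]\label{cancel}
Along a solution of \eqref{plant} with $D_t\ne1$ and $\dot\phi\ne0$, put $\ell=D_x/(1-D_t)$. The substitution $\tilde x=(I-f\ell)\tilde z$ is invertible, and it transforms \eqref{var} into
\begin{equation}\label{free}
(I-f\ell)\dot{\tilde z}=(f_x+f_t\ell+f\dot\ell)\tilde z .
\end{equation}
Under Assumption~\ref{A1}, fix a compact interval without folds. If $|x|\le\eta$ and $|U(\phi)|\le\eta$ there, with $\eta$ small, the transition matrix of \eqref{var} is $\Psi+O(\eta)$, with a constant independent of $U'$.
\end{lem}

\textbf{Proof:} We have $\det(I-f\ell)=1-\ell f=\dot\phi/(1-D_t)\neq0$ and $D_x\tilde x=\dot\phi\,\ell\tilde z$. The total derivative of $f$ along the solution is $f_t+f_xf+f_uU'\dot\phi$. Substitution in \eqref{var} gives
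\[
(I-f\ell)\dot{\tilde z}-(f_t+f_xf+f_uU'\dot\phi)\ell\tilde z-f\dot\ell\tilde z=f_x\tilde z-f_xf\ell\tilde z-f_uU'\dot\phi\,\ell\tilde z,
\]
which is \eqref{free}. For the last claim, $f$, $f_t$ and $f_x-A$ are $O(\eta)$, while $\ell$ and $\dot\ell$ are bounded and $\dot\phi$ stays away from zero.\eop

\begin{lem}[\textbf{Realization of a Gain by a Pulse}]\label{pulse}
Let $a\ne0$ and $1+CBK>0$. There is $W\in C_c^\infty(\R;\R^m)$ such that the map $S:\xi(-\infty)\mapsto\xi(+\infty)$ of $d\xi/d\tau=BW(a\tau^2-C\xi)$ satisfies $S(0)=0$ and $S'(0)=I+BKC$.
\end{lem}

\textbf{Proof:} If $a<0$, reflect the argument of $W$ and change the signs of $a$, $C$ and $K$. After rescaling $\tau$ and $W$, we may assume $a=1$.

\emph{Step 1: the scalar equation.} For scalar $w\in C_c^\infty$, let $y_w$ solve $y'=w(\tau^2-y)$ with $y(-\infty)=0$. Put
\[
\zeta_w(\tau)=\tau^2-y_w(\tau),\qquad \Lambda(w)=-\int_\R w'(\zeta_w)\,d\tau .
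\]
Then $\partial y(+\infty)/\partial y(-\infty)=e^{\Lambda(w)}$ along $y_w$. Call $w$ \emph{balanced} if $y_w(+\infty)=0$ and $w$ vanishes near $\min\zeta_w$. We claim that $\Lambda$ takes every real value on balanced profiles.

The derivative of $w\mapsto(y_w(+\infty),\Lambda(w))$ at zero, in a direction $w_1$ supported in $[1,\infty)$, is
\[
\Big(\int w_1(\zeta)\zeta^{-1/2}d\zeta,\ -\frac12\int w_1(\zeta)\zeta^{-3/2}d\zeta\Big).
\]
Take $w_1\ge0$ nonzero. Replacing $w_1$ by $w_1(\cdot/4)$ doubles the first entry and halves the second, so the two derivatives are independent. By the inverse function theorem on the span of these two profiles, every small value of $\Lambda$ occurs with $y_w(+\infty)=0$. These profiles are balanced, since $\min\zeta_w$ is close to zero.

Next, let $w$ and $\hat w$ be balanced, and put $\zeta_0=\min\zeta_w$. At a minimizer, $0=\zeta_w'=2\tau$. Thus $\tau=0$ is the only minimizer, and $\zeta_w=\zeta_0+\tau^2$ near it. For small $\alpha>0$ define
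\[
w_\alpha(\zeta)=w(\zeta)+\alpha\hat w\big((\zeta-\zeta_0)/\alpha^2\big).
\]
The added term is supported where $w=0$, and it is met only for $\tau=O(\alpha)$. Outside this window $y_{\hat w}(\tau/\alpha)=0$. Direct substitution gives $y_{w_\alpha}(\tau)=y_w(\tau)+\alpha^2y_{\hat w}(\tau/\alpha)$. Hence $w_\alpha$ is balanced and $\Lambda(w_\alpha)=\Lambda(w)+\Lambda(\hat w)$. The set of values of $\Lambda$ is closed under addition and contains a neighborhood of zero. This proves the claim.

\emph{Step 2: the remaining direction.} If $CB\ne0$, choose $e$ with $CBe=1$ and a balanced $w$ with $e^{\Lambda(w)}=1+CBK$. If $CB=0$, take $e=0$ and $w=0$. Put $K_0=K-(CBK)e$, so that $CBK_0=0$, and let $W=ew+K_0w_0$ with $w_0$ scalar. Then $y=C\xi$ solves the scalar equation of Step 1, whatever $w_0$ is.

Let $\varrho(\tau)=\partial y(\tau)/\partial y(-\infty)$ along $y_w$. This function is positive and bounded. Define
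\[
I_0(w_0)=\int w_0(\zeta_w)\,d\tau,\qquad I_1(w_0)=-\int w_0'(\zeta_w)\varrho\,d\tau .
\]
Then $S(0)=BK_0I_0(w_0)$ and $S'(0)=I+B\big[(CBK)e+I_1(w_0)K_0\big]C$. It remains to find $w_0$ with $I_0=0$ and $I_1=1$.

Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Test with $\psi(\zeta/R)$, cut off below $\min\zeta_w-1$. As $R\to\infty$, we have $I_0\to\infty$, while $I_1$ is positive and $O(R^{-1/2})$. So the linear functional $I_1$ is not a multiple of $I_0$, and the required $w_0$ exists.\eop

\begin{lem}[\textbf{Impulsive Limit of the Plant}]\label{limit}
Let Assumptions~\ref{A1} and \ref{A2} hold. Let $U_r$ be the signal \eqref{signal} with $r_j=r$ and $j$ in a finite set $J$. Let $[s,s']$ be an interval whose endpoints are not among the $t_j$, $j\in J$. As $r\to0$, the map $x(s)/r\mapsto x(s')/r$ converges in $C^1$ on bounded sets to the solution map of
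\[
\dot\xi=A(t)\xi,\qquad \xi(t_j^+)=S_j(\xi(t_j^-)),\quad j\in J,
\]
and $x/r$ stays bounded on $[s,s']$. On any bounded set of $(x/r,\Delta/r)$, the function $f(t,x,U_r(t-D(t,x)-\Delta))$ has a Lipschitz constant in $(x,\Delta)$ whose integral over $[s,s']$ is bounded independently of small $r$.
\end{lem}

\textbf{Proof:} Put $x=r\xi$ and $\Delta=r\nu$. The equation becomes $\dot\xi=r^{-1}f(t,r\xi,0)+h_r$, where
\[
h_r=r^{-1}\big[f\big(t,r\xi,U_r(t-D(t,r\xi)-r\nu)\big)-f(t,r\xi,0)\big].
\]
Work on a ball in $(\xi,\nu)$. There the first term tends to $A(t)\xi$ in $C^1$. The function $h_r$ and its derivatives in $(\xi,\nu)$ are $O(r^{-1/2})$. They vanish unless $\bar\phi(t)-\phi_j=O(r)$ for some $j\in J$.

By Assumption~\ref{A2}, the equation $\bar\phi(t)=\phi_j$ has the double root $t_j$ and finitely many other roots, all simple. So $h_r$ is supported in windows of length $O(\sqrt r)$ around the $t_j$, and in finitely many windows of length $O(r)$. This proves the Lipschitz claim. It also shows that the solution map across each short window is the identity plus $O(\sqrt r)$ in $C^1$.

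In the window around $t_j$, only the $j$th pulse is met. Put $\nu=0$ and $t=t_j+\sqrt r\,\tau$. On a fixed interval in $\tau$,
\[
r^{-1}\big(t-D(t,r\xi)-\phi_j\big)\to a_j\tau^2-C_j\xi
\]
uniformly, together with the derivative in $\xi$. Hence the equation for $d\xi/d\tau$ converges in the same sense to \eqref{inner}. Choose the ball to contain in its interior all the limiting trajectories under consideration, including those of \eqref{inner}. Continuous dependence of solutions and of their variations, applied successively to the windows and the intervals between them, completes the proof.\eop

\begin{lem}[\textbf{Nullification Under a Sign Constraint}]\label{null}
If $(\Phi,\mathcal B,C)$ is regular, some finite product of matrices $\Phi(I+bC)$, with $b\in\mathcal B$ and $1+Cb\ge0$, is zero.
\end{lem}

\textbf{Proof:} Choose $b_1\in\mathcal B$ with $Cb_1=1$. The admissible matrix $\Phi(I-b_1C)$ annihilates $b_1$, which settles the case $n=1$.

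Let $n\ge2$. For every integer $d\ne0$, the map $z\mapsto z^d$ is injective on the spectrum of $\Phi$ and has nonzero derivative there. So $\Phi$ is a polynomial in $\Phi^d$, and the controllability and observability conditions also hold for $\Phi^d$.

Call $\xi\mapsto\Phi(I+eC)\xi$, with $e\in E$, a \emph{move}. Moves are admissible and invertible. Given $v\ne0$, define affine subspaces by $\mathcal A_0=\{v\}$ and
\[
\mathcal A_{k+1}=\begin{cases}\Phi\mathcal A_k,&\text{if }C\mathcal A_k=\{0\},\\ \Phi(\mathcal A_k+E),&\text{otherwise.}\end{cases}
\]
By induction, the points reached from $v$ in $k$ moves contain a relatively open dense subset of $\mathcal A_k$. In particular, $\mathcal A_k\neq\{0\}$.

The dimension of $\mathcal A_k$ is constant from some index $k_0$ on. Let $V$ be the direction space of $\mathcal A_{k_0}$. For each $i\ge0$ we then have $\mathcal A_{k_0+i}=\Phi^i\mathcal A_{k_0}$, and
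\[
C\Phi^i\mathcal A_{k_0}=\{0\}\qquad\text{or}\qquad \Phi^{-i}E\subset V .
\]
Van der Waerden's theorem \cite{vdW} states that, when the nonnegative integers are covered by two sets, one of them contains an arithmetic progression of any prescribed length. So one alternative holds along a progression of length $n$, with some difference $d\geq1$. The first would contradict the observability of $(C,\Phi^d)$. The second gives $V=\R^n$, by controllability.

Thus the points reachable from $v$ contain an open dense subset of $\R^n$. The inverse moves are conjugate, by $\Phi$, to the moves for $\Phi^{-1}$. By the same argument, the points that can be moved to $b_1$ contain an open dense set. The two sets meet. Hence some product of moves takes $v$ to $b_1$, and one more factor annihilates it.

Apply this to a nonzero vector in the range of a given product. The rank then drops by at least one. After at most $n$ repetitions the product is zero.\eop

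\end{document}
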